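\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\supp}{\mathrm{supp}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title{A note on a short proof of support recovery by OMP\\ in signal space methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

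\begin{document}
\maketitle

\begin{abstract}
Signal space methods in compressive sensing (CS) recover signals that are sparse in a redundant dictionary. They must repeatedly find a few atoms that represent a given vector, and in practice this task is often left to Orthogonal Matching Pursuit (OMP). Gu, Needell and Tu supported this practice by proving that OMP recovers a well-separated support in an overcomplete Fourier dictionary exactly, even under noise. Their proof rests on a restricted isometry bound, Tropp's exact recovery condition and an eigenvalue lemma of Cai and Wang. In this note we prove the same theorem, with the same constants and stopping rule, in one paragraph and with no lemmas. The proof is a condensed form of the largest-coefficient argument of Donoho, Elad and Temlyakov, in which a single estimate excludes both a wrong atom and an early stop. Separately, we show that the constant $2$ in the theorem can be lowered to $\sqrt2$ when the dictionary is at least twice overcomplete.
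\end{abstract}

\section{Introduction}

Compressive sensing (CS) uses sparsity to reconstruct a signal from a small number of linear measurements \cite{CRT06}. The classical theory concerns signals that are sparse in an orthonormal basis. Many signals, such as sums of a few sinusoids on a fine frequency grid, are sparse only in a redundant dictionary. Neighboring atoms of such a dictionary are nearly parallel, so it is difficult to decide which atoms are present even when the whole signal is observed.

We formulate this last problem as follows. Let $\bD\in\C^{n\times d}$, $n\le d$, be a dictionary with unit-norm columns $\bphi_0,\dots,\bphi_{d-1}$. We are given
\begin{equation}\label{model}
\bx=\bD\balpha+\be,
\end{equation}
where $\balpha\in\C^d$ has $k$ nonzero entries and $\be\in\C^n$ is noise, and we wish to find $\Omega=\supp(\balpha)$. Orthogonal Matching Pursuit (OMP) \cite{PRK93}, stated in Algorithm~\ref{omp}, builds an estimate of $\Omega$ one index at a time. Ties may be broken arbitrarily.

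\begin{algorithm}[ht]
\caption{Orthogonal Matching Pursuit (OMP)}\label{omp}
\begin{algorithmic}
\STATE \textbf{Input:} $\bD$, $\bx$, $\varepsilon$
\STATE \textbf{Initialize:} $\Lambda=\varnothing$, $\hat\balpha=0$, $\br=\bx$
\WHILE{$\|\br\|_2>\varepsilon$}
\STATE
\begin{tabular}{ll}
\textbf{Identify:} & $q\in\argmax_i|\bphi_i^*\br|$\\
\textbf{Merge:} & $\Lambda=\Lambda\cup\{q\}$\\
\textbf{Update:} & $\hat\balpha\in\argmin_{\bz}\|\bx-\bD\bz\|_2\quad\text{s.t.}\quad\supp(\bz)\subseteq\Lambda$\\
 & $\br=\bx-\bD\hat\balpha$
\end{tabular}
\ENDWHILE
\STATE \textbf{Output:} $\Lambda$
\end{algorithmic}
\end{algorithm}

The best known guarantees for OMP use the coherence $\mu=\max_{i\ne j}|\bphi_i^*\bphi_j|$ and require $(2k-1)\mu<1$; see \cite{Tro04} for exact data and \cite{DET06,CW11} for noisy data. For the $256\times1024$ overcomplete discrete Fourier transform (DFT) dictionary one has $\mu\approx0.9$, so these guarantees cover only $k=1$.

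\section{Signal Space Methods}

Davenport, Needell and Wakin \cite{DNW13} introduced Signal Space CoSaMP (SSCoSaMP) to recover dictionary-sparse signals from compressive measurements. Each iteration calls for a near-optimal projection onto a few atoms; see also \cite{GN15}. The variant that uses OMP for this purpose is written SSCoSaMP(OMP), and in experiments with the overcomplete DFT it performs well when the active frequencies are far apart. To explain this, Gu, Needell and Tu \cite[Theorem 3.5]{GNT15} proved that OMP recovers a well-separated support from \eqref{model}. Their result is Theorem~\ref{main} below. In place of $\mu$ it uses two sums of correlations, one for atoms in the support and one for atoms outside it.

The proof in \cite{GNT15} follows Cai and Wang \cite{CW11} and has three lemmas. The first bounds the spectrum of the Gram matrix of the support by Gershgorin's theorem. The second, quoted from \cite{Tro04}, compares correlations on and off the support. The third, quoted from \cite{CW11}, passes the spectral bound to a projected Gram matrix. These are joined by a conversion between $\ell_2$ and $\ell_\infty$ norms, and a further spectral argument handles the stopping rule. For a fixed support, essentially the same sufficient condition appears earlier in work of Denis, Lorenz and Trede \cite[Proposition 3.2]{DLT09}, which builds on \cite{GN08}; see \cite{GRSV08} for related multichannel results. The proof in \cite{DLT09} goes through Tropp's pseudoinverse condition and a Neumann series, and it treats the choice of atoms but not the stopping time.

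A more elementary line of work goes back to Donoho, Elad and Temlyakov \cite[Theorem 5.1]{DET06}. They view each residual as a sparse signal plus the original noise, and test it against the atom with the largest coefficient. Ben-Haim, Eldar and Elad \cite[Theorem 4]{BEE10} and Amiraz, Krauthgamer and Nadler \cite[Section 4.1]{AKN21} use this idea for Gaussian noise. All three assume $(2k-1)\mu<1$. Recently, Makurin, Malykhin, Ryutin and Temlyakov \cite[Theorem 1.2]{MMRT26} gave an argument of this type for coherent dictionaries such as the overcomplete DFT. They replace the two correlation sums by upper bounds, and they stop OMP by a different rule, based on $\|\bD^*\br\|_\infty$. None of these four results contains Theorem~\ref{main} as stated.

\subsection{Contribution}

We prove Theorem~\ref{main} in full from the triangle and Cauchy--Schwarz inequalities and the definition of least squares. All three lemmas used in \cite{GNT15} disappear, along with the norm conversion and the separate argument against early stopping. The proof involves no eigenvalue, matrix inverse or projection matrix, and it is the simplest proof of the theorem that we know.

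The idea of testing at the largest coefficient belongs to \cite{DET06}, and the closest arguments to ours are those of \cite{AKN21,MMRT26}. Our observation is that this idea reaches the exact constants and stopping rule of \cite{GNT15}, and can be shortened on the way. In \cite{AKN21} there is an upper bound off the support, a lower bound on it, a comparison of the two, and another computation to exclude an early stop. Here there is one estimate, valid for every atom, and one chain of inequalities. Relative to that line of work our proof is thus a streamlining, not a new method. Section~\ref{sec:root2} adds an improvement of the constant, which the main proof does not use.

\section{Analytical Justification}

\subsection{SSCoSaMP(OMP)}

As in \cite{GNT15}, let $\bD$ be the $n\times d$ overcomplete DFT, with entries $\bD_{j\ell}=n^{-1/2}\exp(-2\pi\mathrm{i}j\ell/d)$ for $0\le j<n$ and $0\le\ell<d$. We begin with the quantities that appear in the theorem.

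\begin{defn}[Dominance factors \cite{GNT15}]
Let $\cS_{k,h_{\min}}$ be the family of index sets of size $k$ in which any two distinct elements are at cyclic distance at least $h_{\min}$. For an index set $\Omega$ and any index $i$, put
\[
\rho_i(\Omega):=\sum_{j\in\Omega\setminus\{i\}}|\bphi_i^*\bphi_j|.
\]
The \textnormal{dominance factors} are
\[
\eta=\eta_{h_{\min},k}:=\max_{\Omega\in\cS_{k,h_{\min}}}\max_{i\in\Omega}\rho_i(\Omega),
\qquad
\eta'=\eta'_{h_{\min},k}:=\max_{\Omega\in\cS_{k,h_{\min}}}\max_{i\notin\Omega}\rho_i(\Omega),
\]
where an empty maximum is zero.
\end{defn}

The separation hypothesis of \cite{GNT15} is $B(h_{\min}):=\eta'/(1-\eta)<1$, in the well-separated regime $\eta<1$. We write it in the equivalent form $\eta+\eta'<1$.\footnote{The condition $\eta<1$ is implicit in the statement in \cite{GNT15}, and it is needed. For $\eta>1$ the right side of \eqref{size} is negative, which would admit signals so small that OMP halts before its first iteration.}

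\subsubsection{Guarantees for SSCoSaMP(OMP)}

We can now state and prove the theorem.

\begin{thm}[{\cite[Theorem 3.5]{GNT15}}]\label{main}
Let $\bx=\bD\balpha+\be$, where $\Omega=\supp(\balpha)\in\cS_{k,h_{\min}}$ and $\|\be\|_2<\varepsilon$. Assume that $\eta+\eta'<1$ and
\begin{equation}\label{size}
\min_{i\in\Omega}|\alpha_i|\ge\frac{2\varepsilon}{1-\eta-\eta'}.
\end{equation}
Then OMP, stopped as soon as $\|\br\|_2\le\varepsilon$, runs for exactly $k$ iterations and returns $\Omega$.
\end{thm}

\begin{proof}
Suppose that the current set $\Lambda$ is a proper subset of $\Omega$. Then $\br=\bD\bbeta+\be$, where $\bbeta:=\balpha-\hat\balpha$ vanishes outside $\Omega$. Let $b=|\beta_p|$, with $p\in\Omega$, be the largest magnitude of an entry of $\bbeta$. Since $\bbeta$ agrees with $\balpha$ on $\Omega\setminus\Lambda$, \eqref{size} gives $(1-\eta-\eta')b\ge2\varepsilon$. The columns have unit norm, so for every index $i$,
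\begin{equation}\label{key}
|\bphi_i^*\br-\beta_i|
=\Big|\sum_{j\in\Omega\setminus\{i\}}\beta_j\,\bphi_i^*\bphi_j+\bphi_i^*\be\Big|
<\rho_i(\Omega)\,b+\varepsilon .
\end{equation}
Taking $i=p$, we obtain
\begin{equation}\label{chain}
\|\br\|_2\;\ge\;|\bphi_p^*\br|\;>\;(1-\eta)b-\varepsilon\;\ge\;\eta' b+\varepsilon .
\end{equation}
Hence OMP continues, and it selects an index $q$ with $|\bphi_q^*\br|>\eta'b+\varepsilon$. By \eqref{key}, no index outside $\Omega$ has so large a correlation. Nor does any index in $\Lambda$, because the least squares residual is orthogonal to those columns. So, starting from $\Lambda=\varnothing$, each iteration adds a new element of $\Omega$ until $\Lambda=\Omega$. At that point $\balpha$ is feasible in the update step, so $\|\br\|_2\le\|\bx-\bD\balpha\|_2<\varepsilon$ and OMP halts.
\end{proof}

The Fourier structure played no role. The theorem therefore holds for any dictionary with unit-norm columns and any support $\Omega$, with $\eta$ and $\eta'$ any nonnegative bounds for $\rho_i(\Omega)$ on and off $\Omega$.

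One may also allow $\|\be\|_2\le\varepsilon$ if \eqref{size} is strict, which covers the noiseless case $\varepsilon=0$. Indeed, the theorem applied with a slightly larger $\varepsilon$ shows that the first $k$ iterations take place and select $\Omega$, after which $\|\br\|_2\le\|\be\|_2\le\varepsilon$. In general one of the two inequalities must be strict. For $n=d$ and $k=1$ we have $\eta=\eta'=0$, and if $\bD\balpha=2\varepsilon\bphi_0$ and $\be=-\varepsilon\bphi_0$, then OMP returns the empty set.

\subsection{A smaller constant}\label{sec:root2}

The proof above lets the noise act at full strength on both $\bphi_p$ and its competitor. Testing the noise against a single combination of the two atoms takes a few more lines and gives a better bound, which we have not seen elsewhere.

\begin{prop}\label{root2}
Theorem~\ref{main} remains true when \eqref{size} is weakened to
\begin{equation}\label{size2}
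\min_{i\in\Omega}|\alpha_i|\ge\max\left\{\frac{\sqrt2\,\varepsilon}{1-\eta-\eta'},\ \frac{2\varepsilon}{1-\eta}\right\}.
\end{equation}
\end{prop}

\begin{proof}
Keep the notation of the previous proof, so that $b$ is at least the right side of \eqref{size2}. By \eqref{key} we still have $|\bphi_p^*\br|>(1-\eta)b-\varepsilon\ge\varepsilon$. Thus OMP neither halts nor repeats an index while $\Lambda\subsetneq\Omega$, and it halts at $\Lambda=\Omega$ as before. It remains to exclude an index $q\notin\Omega$ with $|\bphi_q^*\br|\ge|\bphi_p^*\br|$.

For such a $q$ there is $c\in\C$ with $|c|\le1$ such that $\bw:=\bphi_p-c\,\bphi_q$ is orthogonal to $\br$. Put
\[
g:=|\bphi_q^*\bphi_p|,\qquad s:=\operatorname{Re}(\bw^*\bphi_p),\qquad a:=\sum_{j\in\Omega\setminus\{p\}}|\bw^*\bphi_j|.
\]
Then $s\ge1-g>0$, $a\le\eta+\eta'-g$, and $\|\bw\|_2^2=2s-1+|c|^2\le2s$. From $\bw^*\br=0$ we get
\[
(s-a)b\le|\bw^*\bD\bbeta|=|\bw^*\be|<\sqrt{2s}\,\varepsilon .
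\]
Since $(s-a)/\sqrt s$ is increasing in $s$, it follows that
\[
\sqrt2\,\varepsilon>\frac{1-g-a}{\sqrt{1-g}}\,b\ge(1-\eta-\eta')b,
\]
which contradicts \eqref{size2}.
\end{proof}

The first term in \eqref{size2} is the larger one whenever $B(h_{\min})\ge1-1/\sqrt2$. This is always the case for the DFT with $d\ge2n$ and $k\ge1$. Indeed, $\eta<1$ makes the columns in $\Omega$ linearly independent, so $k<d$ and some element of $\Omega$ has a neighbor outside $\Omega$. Therefore
\[
B(h_{\min})\ge\eta'\ge|\bphi_0^*\bphi_1|=\frac{\sin(\pi n/d)}{n\sin(\pi/d)}\ge\frac{\sin(\pi n/d)}{\pi n/d}\ge\frac2\pi .
\]
For these dictionaries, the constant $2$ in \eqref{size} may simply be replaced by $\sqrt2$.

\section{Conclusion}

We have shown that the recovery theorem of Gu, Needell and Tu follows from the single estimate \eqref{key}, which says that the correlations computed by OMP approximate the current coefficient error. No spectral information about the dictionary is required. Like the original theorem, our results concern one call to OMP on a vector close to a well-separated sparse signal. A natural next step is to determine when the vectors produced inside SSCoSaMP have this form.

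\end{document}
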